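# A Necessary and Sufficient Condition for the Optimal Rate of Regularized Least Squares in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the laws of the predictor for which regularized least squares in the functional linear model has excess risk of order $n^{-1/(1+\theta)}$. Tong and Ng obtained this rate from a boundedness assumption and a bound on the effective dimension. We replace boundedness by a condition on a leverage-weighted covariance operator, which requires no moment beyond the second. This condition and the effective dimension bound are together necessary and sufficient for the rate to hold uniformly over a neighborhood of the given law. For a single law the condition is necessary up to one logarithm, which cannot be removed.

**Key words:** Regularized least squares, Functional linear regression, Reproducing kernel Hilbert space, Leverage, Hoeffding decomposition

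**AMS classification:** 62J05, 62R10

## 1 Introduction

Curves that are used to predict a scalar quantity often contain rare and very large excursions. We ask exactly how irregular such curves may be before the standard regularization method loses its rate of convergence. The setting is the functional linear model
$$Y=\int_{\mathbb I}X(s)\beta_0(s)\,ds+\epsilon. \tag{1}$$
Here $\mathbb I$ is a compact interval, and $X$ is a centered random element of $\mathcal L^2=L^2(\mathbb I)$ with law $P$ and $\mathbb E\|X\|^2<\infty$. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$. Kernel methods for (1) are studied in [3, 6, 9, 13], among others.

A prediction rule $\eta$ has risk $\mathcal E(\eta)=\mathbb E[Y-\eta(X)]^2$, which is smallest at $\eta_0=\langle\beta_0,\cdot\rangle$. We suppose that $\beta_0$ lies in the reproducing kernel Hilbert space $\mathcal H_K$ of a continuous kernel $K$. From $n$ independent copies of $(X,Y)$ one computes
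$$\beta_{n,\lambda}=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(Y_i-\langle\beta,X_i\rangle)^2+\lambda\|\beta\|_K^2\Big\} \tag{2}$$
and predicts with $\eta_{n,\lambda}=\langle\beta_{n,\lambda},\cdot\rangle$. Throughout, $0<\theta\le1$ is fixed and
$$\lambda=\lambda_n=n^{-1/(1+\theta)},\qquad \mathcal R_n=\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0).$$

Let $L_K$ and $L_C$ be the integral operators of $K$ and of the covariance function $C$ of $X$. Put $Z=L_K^{1/2}X$ and $T=L_K^{1/2}L_CL_K^{1/2}$, and write $T+t$ for $T+tI$. The main theorem of Tong and Ng [13, Theorem 3.6] assumes
$$\operatorname{ess\,sup}\|Z\|<\infty \tag{3}$$
and
$$D(t):=\operatorname{Tr}\big(T(T+t)^{-1}\big)\le ct^{-\theta}\quad\text{for all }t>0. \tag{4}$$
It concludes that, with confidence $1-\delta$,
$$\mathcal R_n\le C_0\,\delta^{-2}\log^4(4/\delta)\,n^{-1/(1+\theta)}. \tag{5}$$
Cai and Yuan [3] obtain this rate under a kurtosis bound in place of (3). Neither assumption implies the other.

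Our contribution is to identify the exact condition. Define
$$\ell_t(z)=t^{1+\theta}\langle z,(T+t)^{-1}z\rangle,\qquad A_t=\mathbb E\,\frac{Z\otimes Z}{1+\ell_t(Z)}. \tag{6}$$
Since $\lambda_n^{1+\theta}=1/n$, the number $\ell_{\lambda_n}(z)$ is the population leverage of $z$ in a sample of size $n$. Let $\Gamma(t)$ be the least constant such that $T+t\preceq\Gamma(t)(A_t+t)$. The condition is
$$\sup_{t>0}\Gamma(t)<\infty. \tag{7}$$
It says that, at each resolution, curves of moderate leverage carry a fixed fraction of the covariance. The other curves are unrestricted.

We show that (4) and (7) imply
$$\mathbb E\mathcal R_n\le C_1(\|\beta_0\|_K^2+\sigma^2)\,n^{-1/(1+\theta)}, \tag{8}$$
and hence (5) with $\delta^{-1}$ in place of $\delta^{-2}\log^4(4/\delta)$. For the converse, fix any $0<\alpha<1$ and let
$$\mathcal N_\alpha(P)=\{(1-\alpha)P+\alpha Q:\ Q\text{ is centered with covariance function }C\}.$$
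We prove that **each of (5) and (8) holds uniformly over $\mathcal N_\alpha(P)$ and the unit ball of $\mathcal H_K$ if and only if $P$ satisfies (4) and (7).** No further assumption on $P$ or on the spectrum of $T$ is made.

Section 2 fixes notation and puts (2) in operator form. Section 3 proves the characterization and compares it with earlier results. Section 4 concludes.

## 2 The Regularization Model

### 2.1 Preliminaries

We write $u\otimes u$ for the operator $f\mapsto\langle u,f\rangle u$, and $\|f\|_A^2=\langle f,Af\rangle$ for an operator $A\succeq0$. If $A$ is also invertible, then
$$\langle v,A^{-1}v\rangle=\sup_u\{2\langle v,u\rangle-\|u\|_A^2\}. \tag{9}$$
For a random $S\succeq0$ with $\mathbb E\operatorname{Tr}S<\infty$, this gives $\mathbb E(S+\lambda)^{-1}\succeq(\mathbb ES+\lambda)^{-1}$. Consequently
$$\mathbb E\operatorname{Tr}\big(S(S+\lambda)^{-1}\big)\le\operatorname{Tr}\big((\mathbb ES)(\mathbb ES+\lambda)^{-1}\big). \tag{10}$$

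We also use the Hoeffding decomposition [5]. Let $F$ be a square integrable function of the sample with values in $\mathcal L^2$ or $\mathbb R$, and let $\mathbb E_i$ integrate out the $i$th observation. The $\mathbb E_i$ are commuting orthogonal projections, so
$$N=\sum_{i=1}^n(I-\mathbb E_i)$$
has spectrum in $\{0,\dots,n\}$. Write $F=\sum_kF_k$ with $NF_k=kF_k$. Each $\mathbb E_i$ commutes with every bounded deterministic operator $A\succeq0$. Hence, for any real function $\phi$,
$$\mathbb E\|\phi(N)F\|_A^2=\sum_k\phi(k)^2\,\mathbb E\|F_k\|_A^2,\qquad \sum_i\mathbb E\|F-\mathbb E_iF\|_A^2=\sum_kk\,\mathbb E\|F_k\|_A^2. \tag{11}$$

### 2.2 The Formulation

The operator $T=\mathbb E\,Z\otimes Z$ has finite trace. Its eigenvalues are $\tau_1\ge\tau_2\ge\cdots$, with orthonormal eigenfunctions $\varphi_k$. Every $\beta_0\in\mathcal H_K$ equals $L_K^{1/2}f_0$ for some $f_0$ with $\|f_0\|=\|\beta_0\|_K$. Conversely, every $f_0\in\mathcal L^2$ gives a slope of norm at most $\|f_0\|$. Set
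$$T_n=\frac1n\sum_{i=1}^nZ_i\otimes Z_i,\qquad g_n=\frac1n\sum_{i=1}^n\epsilon_iZ_i,\qquad G=(T_n+\lambda)^{-1}.$$
The normal equations of (2) give $\beta_{n,\lambda}=L_K^{1/2}f_{n,\lambda}$, where
$$f_{n,\lambda}-f_0=G(g_n-\lambda f_0),\qquad \mathcal R_n=\|f_{n,\lambda}-f_0\|_T^2. \tag{12}$$

The leverage $\ell_t(z)$ increases with $t$. Thus, for $0<t\le s$,
$$A_s\preceq A_t\preceq T,\qquad 1\le\Gamma(t)\le\frac st\,\Gamma(s),\qquad \Gamma(t)\le1+\frac{\tau_1}t. \tag{13}$$
In particular, the quantities
$$\Gamma_n=\sup_{t\ge\lambda_n}\Gamma(t),\qquad B_n=16\,\Gamma_n(96\,\Gamma_n^2)^{1/\theta}$$
are finite for every law $P$.

## 3 The Analysis

Under (7), the operator $T_n+\lambda$ need not dominate a fixed multiple of $T$ (see Example 1). We therefore compare the two only along random vectors that depend weakly on each observation.

The argument draws on several existing ideas. Bandeira et al. [1] use a number operator and restriction to low degrees to prove matrix concentration inequalities. Our partition of unity is modeled on IMS localization for Schrödinger operators [4]. Theorem 3.2 uses stability and exchangeability arguments of the kind found in [2, 12].

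**Theorem 3.1.** *For every law $P$ and every square integrable $\mathcal L^2$-valued function $F$ of the sample,*
$$\mathbb E\|F\|_T^2\le B_n\,\mathbb E\|F\|_{T_n+\lambda}^2+\lambda\sum_{i=1}^n\mathbb E\|F-\mathbb E_iF\|^2.$$

**Proof:** We may assume $\mathbb E\|F\|_{T_n}^2<\infty$. Write $\Gamma=\Gamma_n$ and $\gamma=1/(1+\theta)$.

*Step 1: bounded degree.* Suppose that $F_k=0$ for $k>d$, where $d\ge1$ is real. Put $t=\lambda(6\Gamma d)^\gamma\ge\lambda$ and $m=t^{-1-\theta}=n/(6\Gamma d)$. By the Cauchy–Schwarz inequality,
$$\frac{\langle z,u\rangle^2}{1+\ell_t(z)}\le m\|u\|_{T+t}^2\quad\text{for all }z,u.$$
In particular $A_t\preceq m(T+t)$. Since $\mathbb E_iF$ is independent of $Z_i$,
$$\mathbb E\|\mathbb E_iF\|_{A_t}^2=\mathbb E\frac{\langle Z_i,\mathbb E_iF\rangle^2}{1+\ell_t(Z_i)}\le2\mathbb E\langle Z_i,F\rangle^2+2m\,\mathbb E\|F-\mathbb E_iF\|_{T+t}^2.$$
Add $\mathbb E\|F-\mathbb E_iF\|_{A_t}^2$ to both sides, average over $i$ and use (11). This gives
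$$\mathbb E\|F\|_{A_t}^2\le2\mathbb E\|F\|_{T_n}^2+\frac{3md}n\,\mathbb E\|F\|_{T+t}^2.$$
Now $3md/n=1/(2\Gamma)$ and $T+t\preceq\Gamma(A_t+t)$. Absorbing the last term, we get
$$\mathbb E\|F\|_T^2\le4\Gamma\,\mathbb E\|F\|_{T_n}^2+2\Gamma\lambda(6\Gamma d)^\gamma\,\mathbb E\|F\|^2. \tag{14}$$

*Step 2: localization in the degree.* Let $F$ be arbitrary and $b=10\sqrt\Gamma$. Let $\chi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\chi(u)=0$ otherwise. For integers $j,k\ge0$ define
$$\phi_j(k)=\chi\big(\log_2(1+k/b)-j\big),\qquad \psi_j(k)=\phi_j(k+1)-\phi_j(k).$$
For $u\ge0$, the curve $u\mapsto(\chi(u-j))_{j\ge0}$ moves on the unit sphere of $\ell^2$ with speed $\pi/2$. Therefore
$$\sum_j\phi_j(k)^2=1,\qquad \sum_j\psi_j(k)^2\le\Big(\frac\pi{2b\log2}\Big)^2\le\frac6{b^2}.$$
Moreover, $\phi_j(k)\ne0$ implies $k\le d_j\le4(b+k)$, where $d_j=2^{j+1}b$.

Let $N_i=N-(I-\mathbb E_i)$. Considering the range and the kernel of $\mathbb E_i$ separately, we find
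$$\phi_j(N)=\phi_j(N_i+1)-\mathbb E_i\psi_j(N).$$
The operator $N_i$ integrates only over observations other than the $i$th. It therefore commutes with taking the inner product with $Z_i$, and
$$\langle Z_i,\phi_j(N)F\rangle=\phi_j(N_i+1)\langle Z_i,F\rangle-\langle Z_i,\mathbb E_i\psi_j(N)F\rangle.$$
The second moments of the first term on the right sum over $j$ to $\mathbb E\langle Z_i,F\rangle^2$. By independence, the second term has second moment at most $\mathbb E\|\psi_j(N)F\|_T^2$. Averaging over $i$ gives
$$\sum_j\mathbb E\|\phi_j(N)F\|_{T_n}^2\le2\mathbb E\|F\|_{T_n}^2+\frac{12}{b^2}\,\mathbb E\|F\|_T^2. \tag{15}$$

*Step 3: summation.* Apply (14) to $\phi_j(N)F$ with $d=d_j$, and sum over $j$ using (11) and (15). Since $48\Gamma/b^2<1/2$, we obtain
$$\mathbb E\|F\|_T^2\le16\Gamma\,\mathbb E\|F\|_{T_n}^2+\lambda\sum_k4\Gamma\big(24\Gamma(b+k)\big)^\gamma\,\mathbb E\|F_k\|^2.$$
For $x,a>0$ we have $x^\gamma\le a^\gamma+a^{\gamma-1}x$. Choosing $a^{1-\gamma}=96\Gamma^2$ yields
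$$4\Gamma\big(24\Gamma(b+k)\big)^\gamma\le4\Gamma(96\Gamma^2)^{1/\theta}+b+k\le B_n+k.$$
The second identity in (11) completes the proof. □

For the estimator, both terms on the right can be bounded without any condition on $P$.

**Theorem 3.2.** *The error $F=f_{n,\lambda}-f_0$ satisfies*
$$\mathbb E\|F\|_{T_n+\lambda}^2\le\lambda\|f_0\|^2+\frac{\sigma^2D(\lambda)}n,\qquad \lambda\sum_{i=1}^n\mathbb E\|F-\mathbb E_iF\|^2\le\frac12\mathbb E\|F\|_T^2+\frac{2\sigma^2D(\lambda)}n.$$

**Proof:** By (12),
$$\mathbb E\|F\|_{T_n+\lambda}^2=\lambda^2\mathbb E\langle f_0,Gf_0\rangle+\frac{\sigma^2}n\mathbb E\operatorname{Tr}(T_nG).$$
The first claim follows from $\lambda G\preceq I$ and (10). In particular $F$ is square integrable.

Take one more independent observation, and put
$$S=T_n+\tfrac1nZ_{n+1}\otimes Z_{n+1},\qquad F^+=(S+\lambda)^{-1}\big(g_n+\tfrac1n\epsilon_{n+1}Z_{n+1}-\lambda f_0\big).$$
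Let $F^{(i)}$ be $F$ with the $i$th observation replaced by the new one. Since $F^+$ is symmetric in all $n+1$ observations,
$$\mathbb E\|F-\mathbb E_iF\|^2=\tfrac12\mathbb E\|F-F^{(i)}\|^2\le2\mathbb E\|F^+-F\|^2.$$
With $h=\langle Z_{n+1},GZ_{n+1}\rangle/n$, the Sherman–Morrison formula gives
$$F^+-F=\frac{\epsilon_{n+1}-\langle Z_{n+1},F\rangle}{n(1+h)}\,GZ_{n+1}.$$
Using $\lambda\|GZ_{n+1}\|^2\le nh$ and $h/(1+h)^2\le1/4$, we get
$$n\lambda\,\mathbb E\|F^+-F\|^2\le\frac14\mathbb E\|F\|_T^2+\sigma^2\,\mathbb E\frac h{1+h}.$$
Finally, $h/(1+h)=\langle Z_{n+1},(S+\lambda)^{-1}Z_{n+1}\rangle/n$. By exchangeability its mean is $\mathbb E\operatorname{Tr}(S(S+\lambda)^{-1})/(n+1)$. By (10) this is at most $D(\lambda)/n$. □

Inserting these estimates in Theorem 3.1 and absorbing $\frac12\mathbb E\|F\|_T^2$ proves the upper bound.

**Theorem 3.3.** *For every law $P$, every $n$ and every $\beta_0\in\mathcal H_K$,*
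$$\mathbb E\mathcal R_n\le3B_n\Big(\lambda\|\beta_0\|_K^2+\frac{\sigma^2D(\lambda)}n\Big).$$

The converse rests on the following construction. It perturbs a given function so that observations of high leverage contribute little to its empirical norm.

**Theorem 3.4.** *For every $f\in\mathcal L^2$ there is a function $F$ of $Z_1,\dots,Z_n$ such that*
$$\mathbb EF=f,\qquad \mathbb E\|F-f\|_T^2\le\|f\|_{A_\lambda}^2,\qquad \mathbb E\|F\|_{T_n+\lambda}^2\le\|f\|_{2A_\lambda+\lambda}^2.$$
*Consequently $\mathbb EG\succeq(2A_\lambda+\lambda)^{-1}$.*

**Proof:** Let $w=1/(1+\ell_\lambda)$ and
$$g(z)=\frac1nw(z)\langle z,f\rangle(T+\lambda)^{-1}z,\qquad \bar g=\mathbb Eg(Z),\qquad F=f-\sum_{i=1}^n(g(Z_i)-\bar g).$$
Put
$$U=\mathbb E\,w(Z)^2\langle Z,f\rangle^2,\qquad V=n\,\mathbb E\|g(Z)\|_{T+\lambda}^2=\mathbb E\,w(Z)^2\ell_\lambda(Z)\langle Z,f\rangle^2.$$
Then $U+V=\|f\|_{A_\lambda}^2$, $\mathbb EF=f$ and $\mathbb E\|F-f\|_T^2\le V$. Since $\langle z,f-g(z)\rangle=w(z)\langle z,f\rangle$, independence gives
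$$\begin{aligned}\mathbb E\langle Z_i,F\rangle^2&=\mathbb E\big(w(Z)\langle Z,f\rangle+\langle Z,\bar g\rangle\big)^2+(n-1)\mathbb E\|g(Z)-\bar g\|_T^2\\&\le2U+2n\,\mathbb E\|g(Z)\|_T^2.\end{aligned}$$
Also $\mathbb E\|F\|^2\le\|f\|^2+n\mathbb E\|g(Z)\|^2$. Hence $\mathbb E\|F\|_{T_n+\lambda}^2\le2U+2V+\lambda\|f\|^2$, as claimed.

By (9), $\mathbb E\langle v,Gv\rangle\ge2\langle v,f\rangle-\|f\|_{2A_\lambda+\lambda}^2$ for every $v$. Maximizing over $f$ proves the last assertion. □

We can now prove the main theorem.

**Theorem 3.5.** *Let $P$ be any centered law on $\mathcal L^2$ with finite second moment, and let $0<\alpha<1$. The following are equivalent.*

*(a) $P$ satisfies (7), and (4) holds for some $c$.*

*(b) There is $C_1$ such that (8) holds for all laws in $\mathcal N_\alpha(P)$, all $n$, all $\beta_0\in\mathcal H_K$ and all centered noise laws of finite variance.*

*(c) There is $C_2>0$ such that, for standard Gaussian noise,*
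$$\Pr\{\mathcal R_n\le C_2\,n^{-1/(1+\theta)}\}\ge0.999$$
*for all laws in $\mathcal N_\alpha(P)$, all $n$ and all $\|\beta_0\|_K\le1$.*

The uniform version of (5) follows from (b) by Markov's inequality, and it implies (c). It is therefore equivalent to all three statements.

**Proof:** All laws in $\mathcal N_\alpha(P)$ have the same $T$ and the same $\ell_t$. Their weighted covariances dominate $(1-\alpha)A_t$, so their constants are at most $\Gamma(t)/(1-\alpha)$. Under (4) we have $D(\lambda)/n\le c\lambda$. Thus (a) implies (b) by Theorem 3.3, and (b) implies (c) by Markov's inequality.

Assume (c), and put $y=2\sqrt{C_2}$. Let $f$ be a unit vector. Computed from the same predictors and noise, the errors (12) for $f_0=f$ and $f_0=0$ differ by $\lambda Gf$. By homogeneity, every law in $\mathcal N_\alpha(P)$ therefore satisfies
$$\Pr\{\|Gf\|_T>y\lambda^{-1/2}\|f\|\}\le0.002\quad\text{for all }f\text{ and }n. \tag{16}$$

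*Step 1: $\Gamma$ is bounded on the positive eigenvalues of $T$.* Let $\tau$ be such an eigenvalue, and let $n_0=\lceil2/\alpha\rceil\ge3$. By (13) we may assume $\tau\le\lambda_{n_0}$. Choose $n\ge n_0$ with $\lambda/2\le\tau\le\lambda=\lambda_n$, and choose $e$ with $Te=\tau e$ and $\|e\|^2=\tau$. Fix any $f$ with $\|f\|_T=1$, and set
$$v=Tf,\qquad a=\frac{\sqrt\alpha}2,\qquad s=\min\Big\{1,\frac{a^2}{100y}\Big\},\qquad z_\pm=a(e\pm sv).$$

Each $z\in\{0,z_+,z_-\}$ has the form $Tu$ with $\|u\|_T^2\le\alpha$. The curve $x=L_CL_K^{1/2}u$ satisfies $L_K^{1/2}x=z$, and $x\otimes x\preceq\alpha L_C$ by Cauchy–Schwarz. Let $\nu_1$ be the law of $\sqrt n\,x$ times a random sign. Let $\nu_2$ be the centered Gaussian law with covariance operator $n(\alpha L_C-x\otimes x)$. Then
$$(1-\alpha)P+\Big(\alpha-\frac2n\Big)\delta_0+\frac1n\nu_1+\frac1n\nu_2\in\mathcal N_\alpha(P).$$

With probability $(1-2/n)^{n-1}\ge1/9$, a sample from this mixture has exactly one draw from $\nu_1$ and none from $\nu_2$. Given this event, its empirical operator is distributed as $S+z\otimes z$, where
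$$S=\frac1n\sum_{i<n}\xi_i\,Z_i\otimes Z_i.$$
Here $Z_1,\dots,Z_n$ come from $P$, and the $\xi_i$ are independent Bernoulli variables with mean $(1-\alpha)/(1-2/n)$. The operator $S$ does not depend on $z$, and $S\preceq T_n$. By (16),
$$\Pr\{\|(S+z\otimes z+\lambda)^{-1}e\|_T>y\}\le0.018,\qquad z\in\{0,z_+,z_-\}.$$

Put $R=(S+\lambda)^{-1}$, $p=\langle e,Re\rangle\le1$ and $q=\langle v,Rv\rangle$. By Cauchy–Schwarz, $1/p\le\|e\|_{S+\lambda}^2/\tau^2$, so $\mathbb E(1/p)\le3$. We combine Markov's inequality, a union bound and the Sherman–Morrison formula. With probability at least $1-1/8-0.054>3/4$,
$$p\ge\frac1{24}\quad\text{and}\quad\frac{|\langle z,Re\rangle|\,\|Rz\|_T}{1+\langle z,Rz\rangle}\le2y\quad\text{for both }z=z_\pm. \tag{17}$$

Suppose that (17) holds and $q\ge s^{-2}$. Choose the sign for which $\pm\langle v,Re\rangle\ge0$. For the corresponding $z$,
$$\langle z,Re\rangle\ge ap,\qquad \|Rz\|_T\ge|\langle v,Rz\rangle|\ge asq,$$
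and
$$1+\langle z,Rz\rangle\le1+a^2(1+s\sqrt q)^2\le2s^2q.$$
The ratio in (17) is then at least $a^2/(48s)>2y$, a contradiction. Since $G\preceq R$, we conclude that under $P$
$$\Pr\{\langle v,Gv\rangle\le s^{-2}\}\ge3/4.$$

Now take $F$ from Theorem 3.4, and let $\rho=\|f\|_{A_\lambda+\lambda}$. Each of the events $\|F-f\|_T\le2\rho$ and $\|F\|_{T_n+\lambda}\le3\rho$ has probability at least $3/4$. So some outcome lies in all three events, and there
$$1=\langle v,F\rangle+\langle Tf,f-F\rangle\le\frac{3\rho}s+2\rho\le\frac{5\rho}s.$$
As $f$ was arbitrary, $T\preceq25s^{-2}(A_\lambda+\lambda)$. By (13), $\Gamma(\tau)\le2+50s^{-2}$. Hence there is a constant $L$ with $\Gamma(\tau)\le L$ for all positive eigenvalues $\tau$.

*Step 2: $\Gamma$ is bounded between eigenvalues.* For $t\ge\tau_1$ we have $\Gamma(t)\le2$. For $t<\tau_1$, let $\tau$ be the smallest eigenvalue greater than $t$. Put $M=\max\{\tau_1,4y^2(1+\sqrt L)^2\}$, and choose $n$ with $\tau/(2M)\le\lambda=\lambda_n\le\tau/M$. If $t\ge\lambda$, then $\Gamma(t)\le2ML$ by (13). We may thus assume $t<\lambda$, so that both $A_\lambda$ and $A_\tau$ are dominated by $A_t$.

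Let $W$ be the span of the eigenfunctions with eigenvalue at least $\tau$. For $f\in W$, write $h=\lambda Gf$ and $r=f-h$. By Theorem 3.4,
$$\mathbb E\|r\|^2\le\langle f,(I-\lambda\mathbb EG)f\rangle\le2\|f\|_{A_t}^2/\lambda.$$
By this bound and (16), there is an outcome for which
$$\|h\|_T\le y\sqrt\lambda\,\|f\|\le yM^{-1/2}\|f\|_T,\qquad \sqrt\tau\,\|r\|\le3\sqrt M\,\|f\|_{A_t}.$$
Step 1 gives $\|r\|_T\le\sqrt L(\|r\|_{A_t}+\sqrt\tau\|r\|)$. Also $\|r\|_{A_t}\le\|f\|_{A_t}+\|h\|_T$. Therefore
$$\|f\|_T\le(1+\sqrt L)\|h\|_T+\sqrt L(1+3\sqrt M)\|f\|_{A_t}.$$
The first term on the right is at most $\|f\|_T/2$. Thus $\|f\|_T\le L'\|f\|_{A_t}$ on $W$, with $L'=2\sqrt L(1+3\sqrt M)$.

For an arbitrary $f$, its component $f'$ in $W^\perp$ satisfies $\|f'\|_{A_t}\le\|f'\|_T\le\sqrt t\|f\|$. It follows that
$$\|f\|_T\le L'\|f\|_{A_t}+(L'+1)\sqrt t\,\|f\|.$$
This proves (7).

*Step 3: the effective dimension.* This step is the usual minimax argument, as in [3]. Let $d\ge16$ with $\tau_d>0$, and put $n=\lceil d/\tau_d\rceil$. By the Varshamov–Gilbert bound [14, Lemma 2.9], there are at least $2^{d/8}$ points $\omega\in\{0,1\}^d$ at mutual Hamming distance at least $d/8$. The functions
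$$f_\omega=\frac1{8\sqrt n}\sum_{k\le d}\omega_k\tau_k^{-1/2}\varphi_k$$
have norm at most one, and $\|f_\omega-f_{\omega'}\|_T^2\ge d/(512n)$ for $\omega\ne\omega'$. The Kullback–Leibler divergences between the corresponding sample laws are at most $d/128$. By Fano's inequality, for some $\omega$ we have $\mathcal R_n\ge d/(2048n)$ with probability at least
$$1-\frac{d/128+\log2}{(d/8)\log2}>0.4.$$
So (c) forces $d\le2048\,C_2\,n^{\theta/(1+\theta)}$, which gives $\tau_d=O(d^{-1/\theta})$. For $\theta<1$, comparison with an integral yields (4). For $\theta=1$, (4) holds with $c=\operatorname{Tr}T$. □

If the rate is known only at $P$ itself, (7) can fail by at most a logarithm.

**Theorem 3.6.** *Suppose that under $P$, for some noise law, $\mathbb E\mathcal R_m\le M\lambda_m$ for all $m\le n$ and all $\|\beta_0\|_K\le1$, where $M\ge\tau_1$. Then*
$$\Gamma_n\le2+4M\log_2(2n).$$

**Proof:** Let $2^J\le n$. For $0\le j\le J$, let $t_j=\lambda_{2^j}$, let $\bar G_j$ be $\mathbb EG$ at sample size $2^j$, and put $H_j=\bar G_j^{-1}-t_j$. Jensen's inequality and (12) give
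$$\|t_j\bar G_ju\|_T^2\le Mt_j\|u\|^2\quad\text{for all }u.$$
By (9),
$$\langle f,H_jf\rangle=\min_{\mathbb EF=f}\big\{\mathbb E\|F\|_{T_{2^j}}^2+t_j\,\mathbb E\|F-f\|^2\big\},$$
with the minimum attained at $F=G\bar G_j^{-1}f$.

Given an admissible $F$ and $j\ge1$, take its conditional expectations given each half of the sample. Both are admissible at level $j-1$. By Jensen's inequality, the average of their empirical terms is at most that of $F$. By orthogonality, the sum of their variances is at most that of $F$. Since $t_{j-1}\le2t_j$, we get $0\preceq H_{j-1}\preceq H_j$. Theorem 3.4 also gives $H_J\preceq2A_{t_J}$.

Set $u_J=f$ and $u_{j-1}=u_j-t_j\bar G_ju_j=H_j(H_j+t_j)^{-1}u_j$. From $x^2(x+2t)/(x+t)^2\le x$ we obtain
$$\|u_{j-1}\|_{H_{j-1}}^2+t_{j-1}\|u_{j-1}\|^2\le\|u_{j-1}\|_{H_j+2t_j}^2\le\|u_j\|_{H_j}^2.$$
Summing gives $\sum_{j=0}^Jt_j\|u_j\|^2\le2\|f\|_{A_{t_J}+t_J}^2$. Now $f=u_0+\sum_{j=1}^Jt_j\bar G_ju_j$, and $\|u_0\|_T^2\le Mt_0\|u_0\|^2$. By Cauchy–Schwarz, $\Gamma(t_J)\le1+2M(J+1)$.

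Every $t\in[\lambda_n,1]$ satisfies $t\le t_J\le2t$ for some $J$ with $2^J\le n$. The claim follows from (13), which also covers $t>1$. □

By Theorems 3.3 and 3.6, under (4) the expected risk at a single law is $n^{-1/(1+\theta)}$ up to powers of $\log n$, uniformly on the unit ball, exactly when $\Gamma_n$ grows at most like a power of $\log n$.

We now compare (7) with earlier assumptions. Gupta et al. [6] treat general spectral methods under either boundedness or the kurtosis condition of [3],
$$\mathbb E\langle X,f\rangle^4\le c_2\big(\mathbb E\langle X,f\rangle^2\big)^2\quad\text{for all }f. \tag{18}$$
Liu and Shi [9] also use moment conditions on the principal component scores of $Z$.

For ridge regression with bounded covariates, a bound in expectation is due to Mourtada and Rosasco [12]. Thus (8) is already known under (3). Sharper confidence bounds under higher noise moments appear in [10], again for bounded kernels. Other analyses assume bounded leverage [7] or a small-ball condition [8, 11]. Closest in spirit is Mourtada [11], who expresses the minimax risk of unregularized finite-dimensional regression through sample leverages.

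To our knowledge, no necessary and sufficient condition was known for (2). The next result shows that the usual moment and small-ball hypotheses imply (7).

**Theorem 3.7.** *Assume (4). Each of the following implies (7).*

*(i) $\mathbb E\|Z\|^{2+2/\theta}<\infty$. This includes (3).*

*(ii) For some $a,p>0$ and all $f$, $\Pr\{|\langle Z,f\rangle|\ge a\|f\|_T\}\ge p$. This includes (18).*

*(iii) For some $M$ and all $k$, $\mathbb E|\langle Z,\varphi_k\rangle|^{2+2\theta}\le(M\tau_k)^{1+\theta}$.*

**Proof:** By (13) it suffices to consider $t\le1$.

(i) We have $\ell_t(Z)\le1$ when $\|Z\|^2\le t^{-\theta}$. Splitting on this event gives $T\preceq2A_t+t\,\mathbb E\|Z\|^{2+2/\theta}$.

(ii) Since $\mathbb E\ell_t(Z)=t^{1+\theta}D(t)\le c$, the event $\ell_t(Z)>2c/p$ has probability at most $p/2$. Hence $A_t\succeq\frac{a^2p}{2(1+2c/p)}T$. Condition (18) implies (ii) by the Paley–Zygmund inequality.

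(iii) Let $\zeta=\langle Z,(T+t)^{-1}Z\rangle$. Minkowski's inequality gives $\mathbb E\zeta^{1+\theta}\le(Mct^{-\theta})^{1+\theta}$. So, for a large constant $L$,
$$\mathbb E\big[\zeta\,\mathbf 1\{\ell_t(Z)>L\}\big]\le(Mc)^{1+\theta}L^{-\theta}\le\tfrac12.$$
As $Z\otimes Z\preceq\zeta(T+t)$, we get $T\preceq(1+L)A_t+\frac12(T+t)$. □

We end with two examples. In both, $K$ has the cosine basis $(e_k)$ as eigenfunctions, $X=L_K^{-1/2}Z$, and signs are uniformly random.

**Example 1 (a law beyond these conditions).** Let $\theta<1/2$, and let $K$ have eigenvalues $k^{-s}$ with $1<s<1/\theta-1$. Put $\tau_k=k^{-1/\theta}$ and $p_k=a\tau_k^{1+\theta}$, with $a$ chosen so that $\sum_kp_k=1$. Let $Z=\pm\sqrt{\tau_k/p_k}\,e_k$ with probability $p_k$. Then $\mathbb E\|X\|^2<\infty$ and (4) holds, while (i), (ii) and (iii) all fail.

The operators $T$ and $A_t$ are diagonal, and the $k$th atom has $\ell_t\le1/a$ whenever $\tau_k\ge t$. Hence $\Gamma(t)\le2+1/a$, and (8) holds.

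For fixed $L$, the number of $k$ with $L\lambda\le\tau_k\le2L\lambda$ tends to infinity. Each such direction is absent from the sample with probability bounded below, and these events are pairwise negatively correlated. By Chebyshev's inequality, some such direction is absent with probability tending to one. Thus $\|(T+\lambda)(T_n+\lambda)^{-1}\|\to\infty$ in probability, and the operator bound used in [13] fails.

Finally, let $\rho$ be an independent scalar with $\mathbb E\rho^2=1$ and no higher moment, and mix $P$ with the law of $\rho X$. By Theorem 3.5, (8) persists. Yet the leverage is now unbounded, and no nonzero linear functional of the predictor has a moment of order greater than two.

**Example 2 (the logarithm in Theorem 3.6 is needed).** Let $K$ have eigenvalues $k^{-2}$. For $j\ge0$ put $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $v_j=\sum_{k\in I_j}2^{-k}e_k$. Let $Z=\pm e_k$ with probability $a_k=4^{-k}$, let $Z=\pm v_j/\sqrt{p_j}$ with probability $p_j\le2^{-j-2}$, and let $Z=0$ otherwise. Then
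$$T=\operatorname{diag}(a_k)+\sum_jv_j\otimes v_j\preceq I,$$
and $T$ does not depend on the $p_j$. By concavity, $D(t)\le\sum_k2a_k/(2a_k+t)$, so (4) holds.

Take $t=\min_{k\in I_j}a_k$ and $f=\sum_{k\in I_j}2^ke_k$. Then $\|f\|_T^2\ge4^j$, while $\|f\|_{A_t+t}^2\le3\cdot2^j$ if $p_j$ is small enough. So $\Gamma(t)\ge2^j/3$, which is of order $\log(1/t)$.

Nevertheless (8) holds at this law. Let $\hat a_k$ be the empirical frequency of the atoms $\pm e_k$, so that $T_n\succeq\operatorname{diag}(\hat a_k)$. A binomial variable $B$ with mean $\mu$ satisfies $\mathbb E(B+1)^{-2}\le2/\mu^2$. Since $n\lambda\ge1$, it follows that
$$\mathbb E(\hat a_k+\lambda)^{-2}\le8(a_k+\lambda)^{-2}.$$
The noise therefore contributes at most $\sigma^2\mathbb E\operatorname{Tr}(TG)/n=O(\sigma^2\log(2n)/n)$.

Both $T$ and $G$ are block diagonal. It remains to bound $\mathbb E\|\lambda Gf\|_T^2$, uniformly in $j$, for a unit vector $f$ supported on $I_j$. This quantity is at most $8\lambda^2\sum_{k\in I_j}a_k^{-2}$. It is thus at most $\lambda$ for $n\ge n_j$, where $n_j$ does not depend on $p_j$.

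Choose $p_j\le n_j^{-2}$. For $n<n_j$, the atoms $\pm v_j/\sqrt{p_j}$ appear with probability at most $\lambda$, and so contribute at most $\lambda$. In their absence $G$ is diagonal on the block, and
$$\|\lambda Gf\|_T\le\sum_k\frac{\lambda\sqrt{2a_k}}{\hat a_k+\lambda}.$$
By Minkowski's inequality, the right side has root mean square at most $4\sum_k\lambda\sqrt{a_k}/(a_k+\lambda)=O(\sqrt\lambda)$. This proves (8). In particular, the neighborhood in Theorem 3.5 cannot be reduced to $\{P\}$.

## 4 Concluding Remarks

Conditions (4) and (7) describe exactly the predictors near which the bound of Tong and Ng holds uniformly. On such a neighborhood, a bound at one confidence level with Gaussian noise already implies the bound in expectation for all noise of finite variance. When $\tau_k\asymp k^{-1/\theta}$, the resulting rate is the minimax rate of [3].

Two questions remain. We have not optimized the power of $\Gamma_n$ in Theorem 3.3. Also, the necessity of (7) concerns the estimator (2) with $\lambda=\lambda_n$, and it would be of interest to find the corresponding criterion for arbitrary estimators.
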